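\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode,hyperref}
\usepackage[top=35mm,bottom=25mm,left=30mm,right=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Law}{\mathcal L}
\newcommand{\prox}{\mathrm{Prox}_{\gamma\U}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}

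\title{\bf The Optimal Error Floor of the Inexact Proximal Unadjusted Langevin Algorithm for Every Convex Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inexact proximal unadjusted Langevin algorithm (iPULA) uses a Moreau gradient computed to a tolerance $\delta$. Its known Wasserstein guarantee requires strong convexity and contains an error floor of order $\delta$ divided by the convexity modulus. We remove strong convexity and determine the worst-case floor for each convex potential, at every tolerance and every step-size up to the smoothing parameter. It lies between $\Lambda(\delta/2)/\delta$ and $C\Lambda(2\delta)/\delta$, where $C$ is universal and $\Lambda$ is the largest log-Laplace transform of a centered $1$-Lipschitz function under the invariant law of the exact chain. It is finite exactly when $\delta$ is below the asymptotic slope of the potential. For small steps and tolerances, it is of order $\delta$ times the Poincar\'e constant of the smoothed target. We also show that a correction based on the residual of the inner solver makes the method stable at every tolerance.
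\end{abstract}

\section{Introduction}
Markov chain Monte Carlo methods based on Langevin dynamics are widely used for high-dimensional Bayesian inference. Many posteriors in imaging and sparse regression are log-concave but have a nonsmooth potential $\U$. A common remedy is to discretize the dynamics of the Moreau envelope $\U_\gamma$, whose gradient is given by the proximal operator \cite{Pereyra,DMP}. The chain then approximates $\pi_\gamma\propto e^{-\U_\gamma}$.

For composite potentials, each proximal point must itself be computed by an iterative solver. The resulting errors need not be centered and, because of warm starts, may depend on the whole past of the chain. The inner tolerance therefore governs both the cost of an iteration and an error floor that further iterations do not remove.

\subsection{Related work: Inexact Langevin methods and key question}
Ghaderi, Kabgani, Moreau, and Ahookhosh \cite{GKMA} introduced iPULA for this setting. Suppose that $\U$ is $\sigma$-strongly convex on $\R^n$, put $m_\gamma=\sigma/(1+\gamma\sigma)$, and let the gradient errors be at most $\delta$. For step-sizes $\eta<2m_\gamma\gamma^2$, their main result \cite[Theorem~4.9]{GKMA} is
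\begin{equation}\label{eq:source}
\W(\Law(x_k),\pi_\gamma)\le\rho^k\W(\Law(x_0),\pi_\gamma)+B_{\rm disc}(\eta)+\frac{\eta\delta(1-q^k)}{1-q},
\end{equation}
where $q^2=1-2m_\gamma\eta+\eta^2/\gamma^2$. The quantities $\rho$ and $B_{\rm disc}$ come from an assumed estimate for the exact chain, and the limit of the last term is at least $\delta/m_\gamma$. The closest other results are as follows.
\begin{itemize}[leftmargin=*]
\item {\bf Strongly convex potentials.} A floor of order $\delta/m_\gamma$ goes back to Dalalyan and Karagulyan \cite{DK}. Combining it with the first-order discretization bound of Pedrotti and Whalley \cite{PW} gives the limiting error
\begin{equation}\label{eq:known}
O\Bigl(\sqrt{\frac n{m_\gamma}}\,\frac\eta\gamma+\frac\delta{m_\gamma}\Bigr),
\end{equation}
the best we know of under the hypotheses of \cite{GKMA}. Xin and Zhang \cite{XZ} improve the dependence on $\gamma$ for a splitting scheme with a Lipschitz penalty and exact proximal points. Ehrhardt, Kuger, and Sch\"onlieb \cite{EKS} analyze a forward--backward sampler with $\varepsilon$-subgradient errors.
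\item {\bf Weaker conditions.} Yang and Wibisono \cite{YW} treat inexact gradients under a log-Sobolev inequality, and lower bounds over such classes of targets are given in \cite{GTYZ}. Perturbation theory bounds the bias by the one-step error divided by a contraction rate or a spectral gap \cite{HZ,RS,NR}. For exact chains with convex potentials, see \cite{Lehec,AT}.
\end{itemize}

{\bf Limitations of existing bounds.} The floor $\delta/m_\gamma$ is attained by Gaussians, but it can be arbitrarily pessimistic for a given posterior. Strong convexity and the log-Sobolev inequality both fail for Laplace-type tails. Moreover, the true floor need not be close to linear in $\delta$, so no single contraction rate describes it; see Section~\ref{sec:example}. This leads to the question:

``{\it For a given convex potential, how much sampling error can a proximal tolerance $\delta$ cause?}''

\subsection{Contribution}
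Let $\nu$ be the invariant law of the exact chain and let $B_\eta=\W(\nu,\pi_\gamma)$. Let $\Lambda(\lambda)$ be the supremum of $\log\int e^{\lambda\psi}d\nu$ over centered $1$-Lipschitz functions $\psi$.
\begin{itemize}[leftmargin=*]
\item ({\bf Optimal floor for every convex potential.}) For all $\eta\le\gamma$ and $\delta>0$, the worst limiting error of iPULA lies between
\[
\frac13\Bigl(B_\eta+\frac{\Lambda(\delta/2)}\delta\Bigr)\qquad\text{and}\qquad B_\eta+C\,\frac{\Lambda(2\delta)}\delta .
\]
It is finite if and only if $\delta<\liminf_{\norm x\to\infty}\U(x)/\norm x$. The upper bound is non-asymptotic and needs neither strong convexity nor a hypothesis on the exact chain. The lower bound holds for each potential individually. This is our main result, Theorem~\ref{thm:main}.
\item ({\bf Explicit form.}) For small steps and tolerances, \eqref{eq:known} holds with $1/m_\gamma$ replaced by the Poincar\'e constant $C_\gamma\le1/m_\gamma$ of $\pi_\gamma$, which is always finite. The order of the term $C_\gamma\delta$ cannot be improved for any potential; see Corollary~\ref{cor:explicit}.
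\item ({\bf A correction that lowers the floor.}) Under the residual stopping rule of \cite{GKMA} with tolerance $\varepsilon$, a change of the update that needs no further oracle call reduces the floor to order $\sqrt{\gamma C_\gamma}\,\varepsilon$ in the same regime. The corrected method is stable for every $\varepsilon$; see Theorem~\ref{thm:corrected}.
\end{itemize}

\section{Preliminaries and notation}
The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. We write $\mu(f)=\int f\,d\mu$, $\Law(x)$ for the law of $x$, and $\mathcal W_p$ for the $p$-Wasserstein distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. The distance to a set $A$ is $d_A$, and $\mu^+(A)=\liminf_{r\downarrow0}(\mu(d_A<r)-\mu(A))/r$.

The Poincar\'e constant $C_P(\mu)$ is the best constant in $\Var_\mu f\le C_P(\mu)\,\mu(\norm{\nabla f}^2)$. We also use
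\begin{align*}
v(\mu)&:=\sup\{\Var_\mu\psi:\psi\text{ is $1$-Lipschitz}\}\le C_P(\mu),\\
\chi(\mu'|\mu)&:=\sup\{\mu'(f):f\text{ bounded},\ \mu(f)=0,\ \mu(f^2)\le1\}.
\end{align*}
The latter is the square root of the chi-square divergence. The triangle inequality for standard deviations, applied under an optimal coupling, gives
\begin{equation}\label{eq:vlip}
\bigl|\sqrt{v(\mu)}-\sqrt{v(\mu')}\bigr|\le\W(\mu,\mu').
\end{equation}

\begin{fact}[\textbf{Functional inequalities}]\label{fact:fi}
Let $\mu$ be a probability measure on $\R^n$.
\begin{enumerate}
\item \cite{LedouxBook} If $\mu$ is the image of a standard Gaussian measure under an $L$-Lipschitz map, then $\mu(e^{\theta\psi})\le e^{\theta\mu(\psi)+\theta^2L^2/2}$ for $1$-Lipschitz $\psi$, and $\mu^+(A)\ge\varphi(\Phi^{-1}(\mu(A)))/L$.
\item (Cheeger's inequality; see \cite{Milman}.) If $\mu^+(A)\ge h\min\{\mu(A),1-\mu(A)\}$ for all Borel sets $A$, then $C_P(\mu)\le4/h^2$.
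\item \cite{Milman} If $\mu$ is log-concave, then $C_P(\mu)\le Cv(\mu)$.
\item \cite[Theorem~1]{Peyre} If $\mu$ has a smooth positive density, then $\W(\mu',\mu)\le2\norm{\mu'-\mu}_{\dot H^{-1}(\mu)}\le2\sqrt{C_P(\mu)}\,\chi(\mu'|\mu)$.
\item (Analyticity; \cite[Chapter~III]{Stein}.) A $\mu$-symmetric Markov semigroup $S_t$ with generator $\mathcal A$ satisfies $\norm{\mathcal A^2S_tf}_{L^4(\mu)}\le Ct^{-2}\norm f_{L^4(\mu)}$.
\end{enumerate}
\end{fact}
Part (e) extends to $\R^n$-valued $f$ with the same constant: apply it to $\inner fG$ and average the fourth powers over a standard Gaussian vector $G$.

\section{Problem setup and Moreau envelope}
\begin{assumption}[\textbf{Baseline assumptions}]\label{ass}
The following are in force in all statements below.
\begin{enumerate}
\item $\U:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous and convex, and $0<\int e^{-\U}<\infty$.
\item The smoothing parameter and the step-size satisfy $0<\eta\le\gamma$.
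\end{enumerate}
\end{assumption}
We let $\sigma\ge0$ be a modulus of strong convexity of $\U$, with $\sigma=0$ allowed, and keep $m_\gamma=\sigma/(1+\gamma\sigma)$. Log-concave densities decay exponentially, so
\[
\delta_\star:=\liminf_{\norm x\to\infty}\U(x)/\norm x\in(0,+\infty].
\]

\subsection{Proximal operator and Moreau envelope}
The envelope is $\U_\gamma(x)=\min_y\{\U(y)+\norm{x-y}^2/(2\gamma)\}$, and $\prox(x)$ is the minimizer.

\begin{fact}[\textbf{Properties of the envelope} \cite{BC}]\label{fact:env}
The map $\prox$ is $(1+\gamma\sigma)^{-1}$-Lipschitz, and $p=\prox(x)$ if and only if $(x-p)/\gamma\in\partial\U(p)$. The gradient $g:=\nabla\U_\gamma=(I-\prox)/\gamma$ is $\gamma^{-1}$-Lipschitz, and
\begin{equation}\label{eq:interp}
\U_\gamma(y)\ge\U_\gamma(x)+\inner{g(x)}{y-x}+\tfrac\gamma2\norm{g(x)-g(y)}^2 .
\end{equation}
\end{fact}
Consequently, $T:=I-\eta g=(1-\frac\eta\gamma)I+\frac\eta\gamma\prox$ is $(1-\eta m_\gamma)$-Lipschitz, and in particular nonexpansive.

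\subsection{Inexact first-order oracle}
Given an approximation $p_k$ of $\prox(x_k)$, iPULA sets
\begin{equation}\label{eq:chain}
x_{k+1}=\bigl(1-\tfrac\eta\gamma\bigr)x_k+\tfrac\eta\gamma p_k+\sqrt{2\eta}\,\Z_k=Tx_k-\eta e_k+\sqrt{2\eta}\,\Z_k,
\end{equation}
where $e_k=(x_k-p_k)/\gamma-g(x_k)$ is the gradient error. We call \eqref{eq:chain} a {\it $\delta$-chain} if $\E\norm{x_0}^2<\infty$, if $\norm{e_k}\le\delta$ almost surely, and if the solver does not see the future noise. The last condition means that, for some filtration $(\F_k)$, the pair $(x_k,e_k)$ is $\F_k$-measurable, while $\Z_k\sim\mathcal N(0,I_n)$ is $\F_{k+1}$-measurable and independent of $\F_k$. This is the error bound assumed in \eqref{eq:source}, and it covers randomized and warm-started solvers.

The computable stopping rule of \cite{GKMA} asks for a subgradient $u_k$ with
\begin{equation}\label{eq:res}
u_k\in\partial\U(p_k),\qquad\zeta_k:=u_k+(p_k-x_k)/\gamma,\qquad\norm{\zeta_k}\le\varepsilon .
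\end{equation}
By Fact~\ref{fact:env}, $p_k=\prox(x_k+\gamma\zeta_k)$ and $u_k=g(x_k+\gamma\zeta_k)$. Hence \eqref{eq:res} implies $\norm{e_k}\le\varepsilon$.

The exact chain has the kernel $P(x,\cdot)=\mathcal N(Tx,2\eta I_n)$. For $t=m\eta$ we write $P_t=P^m$; such subscripts are always multiples of $\eta$. Nonexpansiveness of $T$ has three consequences that we use repeatedly.
\begin{itemize}[leftmargin=*]
\item The measure $P_t(x,\cdot)$ is a $\sqrt{2t}$-Lipschitz image of a standard Gaussian measure.
\item If $\psi$ is $1$-Lipschitz, so are $P_t\psi$, $(P_t\psi^2)^{1/2}$, and $\lambda^{-1}\log P_te^{\lambda\psi}$.
\item After $k$ steps, a $\delta$-chain is within $k\eta\delta$ of the exact chain with the same start and noise.
\end{itemize}

\section{Inexact proximal unadjusted Langevin algorithm}
We first identify the tolerances for which iPULA is stable. For tail bounds on the invariant law of the exact chain, see also \cite{AT}.

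\begin{proposition}[\textbf{Stability threshold}]\label{prop:stab}
The kernel $P$ has a unique invariant law $\nu$. It has an exponential moment, and $P^kf(x)\to\nu(f)$ for every $x$ and every measurable $f$ of polynomial growth. The worst-case floor
\[
\Delta(\delta):=\sup\Bigl\{\limsup_{k\to\infty}\W(\Law(x_k),\nu):\{x_k\}\text{ is a $\delta$-chain with deterministic }x_0\Bigr\}
\]
is finite if and only if $\delta<\delta_\star$.
\end{proposition}
\begin{proof}
Let $\delta<a<a'<\delta_\star$ and $\theta=(a-\delta)/2$. For some $K$ we have $\U\ge a'\norm\cdot-K$, and hence $\U_\gamma\ge a'\norm\cdot-K-\gamma a'^2/2$. Let $x^\star$ minimize $\U_\gamma$ and put $\varrho(x)=\norm{x-x^\star}$. By \eqref{eq:interp} and $\eta\le\gamma$,
\[
\varrho(Tx)^2\le\varrho(x)^2-2\eta\bigl(\U_\gamma(x)-\U_\gamma(x^\star)\bigr).
\]
Thus $(\varrho(Tx)^2+2\eta n)^{1/2}\le\varrho(x)-\eta a$ outside a ball. Fact~\ref{fact:fi}(a) gives
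\[
\E[e^{\theta\varrho(x_{k+1})}|\F_k]\le\exp\bigl(\theta(\varrho(Tx_k)^2+2\eta n)^{1/2}+\theta\eta\delta+\theta^2\eta\bigr)\le e^{-\theta^2\eta}e^{\theta\varrho(x_k)}+K',
\]
with $K'$ independent of the chain. The transition density of $P$ is positive and continuous, so Harris' theorem \cite[Chapters~15--16]{MT}, applied with $\delta=0$, gives the assertions on $\nu$. The same inequality gives $\Delta(\delta)<\infty$.

Now let $\delta_\star\le\delta<\infty$. Choose $y_j$ with $\norm{y_j}\to\infty$, $\U(y_j)/\norm{y_j}\to\delta_\star$, and $y_j/\norm{y_j}\to u$. Apply convexity to $x$ and $y_j$, with weight $s/\norm{y_j}$ on $y_j$, and use lower semicontinuity. This yields $\U(x+su)\le\U(x)+s\delta_\star$ for $s\ge0$. The envelope inherits this inequality, so $\inner gu\le\delta_\star$. For $e_k=-\delta u$ we obtain $\inner{x_k}u\ge\inner{x_0}u+\sqrt{2\eta}\sum_{j<k}\inner{\Z_j}u$. Hence $\E\norm{x_k}^2\to\infty$.
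\end{proof}

From now on, $v:=v(\nu)$, and $\K$ is the set of $1$-Lipschitz functions $\psi$ with $\nu(\psi)=0$. Define
\[
M_\theta(\mu):=\sup_{\psi\in\K}\mu(e^{\theta\psi}),\qquad\Lambda(\lambda):=\log M_\lambda(\nu)\in[0,\infty].
\]
By convexity, $\Lambda(\lambda)/\lambda$ is nondecreasing on $(0,\infty)$. Furthermore,
\begin{equation}\label{eq:elem}
v\ge2\eta,\qquad\Lambda(\lambda)\ge\eta\lambda^2,\qquad\Lambda(\lambda)\ge\log(1+\lambda^2v/2).
\end{equation}
The first two bounds follow by taking $\psi$ affine, since $\nu$ is a convolution with $\mathcal N(0,2\eta I_n)$. The third follows from $M_\lambda(\nu)\ge\nu(\cosh\lambda\psi)$. Since a mean and a median differ by at most a standard deviation, we also have
\begin{equation}\label{eq:dist}
\nu(E)\ge\tfrac12\quad\Longrightarrow\quad\mu(e^{\theta d_E})\le e^{\theta\sqrt v}M_\theta(\mu)\qquad(\theta>0).
\end{equation}

The next lemma takes the place of contraction. It is the coupling by change of measure of Arnaudon, Thalmaier, and Wang \cite{ATW}, in the discrete form used in \cite{AC,BSA}, with the errors absorbed into the shift. Conditionally on $\F_k$, the future of a $\delta$-chain is a $\delta$-chain with deterministic start, so the lemma applies to any block of iterations.

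\begin{lemma}[\textbf{Comparison with the exact chain}]\label{lem:comp}
Let $\{x_k\}$ be a $\delta$-chain with $x_0=x$. Let $y\in\R^n$, $t=m\eta>0$, and $a=(\norm{x-y}+\delta t)/\sqrt{2t}$. Then
\begin{align}
\E f(x_m)&\le(P_tf^p(y))^{1/p}\,e^{a^2/(2(p-1))}&&(f\ge0,\ p>1),\label{eq:H}\\
|\E f(x_m)-P_tf(y)|^2&\le(e^{a^2}-1)\bigl(P_tf^2(y)-(P_tf(y))^2\bigr)&&(f\text{ bounded}),\label{eq:V}\\
\mathbb P(x_m\in A)&\le\Phi\bigl(\Phi^{-1}(P_t(y,A))+a\bigr).\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
Set $y_0=y$ and $y_{j+1}=Ty_j+\sqrt{2\eta}(\Z_j+h_j)$. Here $\sqrt{2\eta}\,h_j$ is the projection of $Tx_j-\eta e_j-Ty_j$ onto the centered ball of radius $\norm{x-y}/m+\eta\delta$. Then $h_j$ is $\F_j$-measurable, $\norm{h_j}\le a/\sqrt m$, and
\[
\norm{x_{j+1}-y_{j+1}}\le\bigl(\norm{x_j-y_j}-\norm{x-y}/m\bigr)_+ .
\]
Hence $y_m=x_m$. Append an unused independent Gaussian coordinate to each $\Z_j$, and extend $h_j$ so that $\norm{h_j}=a/\sqrt m$.

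Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\exp(-\sum_{j<m}\inner{h_j}{\Z_j}-a^2/2)$. Under $\mathbb Q$, each $\Z_j+h_j$ is standard Gaussian and independent of the past. Therefore $x_m=y_m$ has law $P_t(y,\cdot)$ under $\mathbb Q$. Moreover, $d\mathbb P/d\mathbb Q=e^{G-a^2/2}$, where $G=\sum_{j<m}\inner{h_j}{\Z_j+h_j}$ has law $\mathcal N(0,a^2)$ under $\mathbb Q$. H\"older's inequality gives \eqref{eq:H}. The Cauchy--Schwarz inequality for the $\mathbb Q$-covariance of $f(x_m)$ and $d\mathbb P/d\mathbb Q$ gives \eqref{eq:V}. Among events of given $\mathbb Q$-probability, an upper level set of $G$ has the largest $\mathbb P$-probability, which gives \eqref{eq:G}.
\end{proof}

We do not assume that $\nu$ is log-concave or that $P$ is reversible, so Fact~\ref{fact:fi}(c) is not available for $\nu$. The following auxiliary lemma carries Milman's principle \cite{Milman} over to $P$, in the spirit of Ledoux's semigroup proof \cite{Ledoux}.

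\begin{lemma}[\textbf{Concentration and relaxation of the exact chain}]\label{lem:gap}
Let $\theta_0=1/(11\sqrt v)$.
\begin{enumerate}
\item We have $M_{\theta_0}(\nu)\le11$, and $\Lambda(\lambda)\asymp\lambda^2v$ for $0<\lambda\le\theta_0$.
\item We have $C_P(\nu)\le Cv$, and $\norm{P_tf}_{L^2(\nu)}\le e^{-ct/v}\norm f_{L^2(\nu)}$ whenever $\nu(f)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\eta\le v/2$, we can choose $t\in[100v,101v]$. Put $\theta=t^{-1/2}\ge\theta_0$. For $\psi\in\K$, the closed set $E=\{P_t\psi^2\le2v\}$ has $\nu(E)\ge1/2$. By \eqref{eq:H} with $\delta=0$ and $p=2$, we have $P_t\psi\le e\sqrt{2v}\le4\sqrt v$ on $\{d_E\le2\sqrt t\}$. Since $P_t\psi$ is $1$-Lipschitz, $P_t\psi\le4\sqrt v+(d_E-2\sqrt t)_+$ everywhere. Fact~\ref{fact:fi}(a) now gives
\[
P_te^{\theta\psi}\le e^{\theta P_t\psi+1}\le e^{1.4}\bigl(1+e^{\theta d_E-2}\bigr).
\]
By \eqref{eq:dist}, $M_\theta(\mu P_t)\le e^{1.4}+e^{-1/2}M_\theta(\mu)$ for every $\mu$. Iterating from a point mass and passing to the weak limit yields $M_\theta(\nu)\le e^{1.4}/(1-e^{-1/2})\le11$. The estimate of $\Lambda$ follows from \eqref{eq:elem} and $e^{\lambda\psi}\le1+\lambda\psi+(\lambda/\theta_0)^2e^{\theta_0|\psi|}$.

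(b) Let $\alpha=\nu(A)\in(0,1)$ and $\omega=\Phi^{-1}(P_t1_A)$. This function is finite because $\nu$ and $P_t(x,\cdot)$ have positive densities. It is $(2t)^{-1/2}$-Lipschitz by \eqref{eq:G}. Invariance, Fatou's lemma, and Fact~\ref{fact:fi}(a) give
\begin{equation}\label{eq:per}
\nu^+(A)\ge(2t)^{-1/2}\,\nu(\varphi(\omega)).
\end{equation}
The right side is the same for $A$ and its complement, so in bounding it we may assume $\alpha\le1/2$.

Put $a=\Phi^{-1}(3\alpha/2)<1$ and $s=\max\{1,-a/2\}$, so that $\alpha\ge\frac23\Phi(-2s)\ge e^{-Cs^2}$. Choose $t\in[Ks^2v,2Ks^2v]$ with $K$ a large universal constant. As $\nu(\Phi(\omega))=\alpha$, Markov's inequality gives $\nu(\omega\le a)\ge1/3$. Chebyshev's inequality then gives $\sqrt{2t}(\nu(\omega)-a)\le\sqrt{3v}$. By (a),
\[
\nu(\omega>a+s)\le11\exp\bigl(-\theta_0(s\sqrt{2t}-\sqrt{3v})\bigr)\le13\,e^{-s^2\sqrt{2K}/11}\le\alpha/2 .
\]
Thus $\int_{\omega\le a+s}\Phi(\omega)\,d\nu\ge\alpha/2$. On this set $\varphi(\omega)\ge cs\Phi(\omega)$. Indeed, if $s>1$, then $\omega\le-s$ and $\varphi(\omega)\ge|\omega|\Phi(\omega)$. If $s=1$, then $\omega\le2$, and $\varphi/\Phi$ is decreasing. So the right side of \eqref{eq:per} is at least $c\alpha/\sqrt v$, and Fact~\ref{fact:fi}(b) gives $C_P(\nu)\le Cv$.

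For bounded $f$, the function $Pf$ is Lipschitz. Letting $x\to y$ in \eqref{eq:V} with $\delta=0$ and $t=\eta$ gives $2\eta\norm{\nabla Pf}^2\le Pf^2-(Pf)^2$. If $\nu(f)=0$, integration yields $(1+2\eta/C_P(\nu))\,\nu((Pf)^2)\le\nu(f^2)$. Iteration and $\eta\le v/2$ finish the proof.
\end{proof}

For large tolerances, we will pass from Lipschitz test functions to $\W$ by repeated matching.

\begin{lemma}[\textbf{From exponential moments to transport}]\label{lem:match}
If $K\ge1$, $M_\theta(\mu)\le e^K$, and $M_\theta(\nu)\le e^K$, then $\W(\mu,\nu)\le CK/\theta$.
\end{lemma}
\begin{proof}
Start from $(\mu_0,\nu_0)=(\mu,\nu)$, and suppose that $\mu_j\le2^j\mu$ and $\nu_j\le2^j\nu$ are probability measures. For $\psi\in\K$, Jensen's inequality bounds both $\mu_j(\psi)$ and $\nu_j(-\psi)$ by $(K+j)/\theta$. By duality, $\mathcal W_1(\mu_j,\nu_j)\le2(K+j)/\theta$. An optimal plan therefore contains a submeasure $\xi_j$ of mass $1/2$ carried by $\{\norm{x-y}\le4(K+j)/\theta\}$. Let $\mu_{j+1},\nu_{j+1}$ be twice the marginals of the rest of the plan. Then $\sum_j2^{-j}\xi_j$ couples $\mu$ and $\nu$, with quadratic cost at most $8\theta^{-2}\sum_j2^{-j}(K+j)^2$.
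\end{proof}

We can now bound the effect of the errors uniformly in time.

\begin{theorem}[\textbf{Wasserstein transfer without contraction}]\label{thm:upper}
Let $\{x_k\}$ be a $\delta$-chain with $\delta>0$.
\begin{enumerate}
\item If $x_0\sim\nu$, then $\W(\Law(x_k),\nu)\le C\Lambda(2\delta)/\delta$ for all $k$.
\item If $x_0$ is deterministic, $R=\W(\Law(x_0),\nu)$, and $k\eta\ge CR\sqrt v$, then
\[
\W(\Law(x_k),\nu)\le C\sqrt v\,e^{-ck\eta/v}+C\Lambda(2\delta)/\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c_0\le1/2$ be a small universal constant, fixed in the first case.

{\it Case 1: $\delta\sqrt v\le c_0$.} By Lemma~\ref{lem:gap}, there is $t=m\eta\le C_1v$, with $C_1$ universal, such that $P_t$ has norm at most $1/4$ on centered functions in $L^2(\nu)$. For small $c_0$,
\[
\beta:=(e^{\delta^2t/2}-1)^{1/2}\le\min\{\tfrac14,C\delta\sqrt v\}.
\]
Write $\chi_k=\chi(\Law(x_k)|\nu)$, and let $f$ be bounded with $\nu(f)=0$ and $\nu(f^2)\le1$. Applying \eqref{eq:V} conditionally on $\F_k$, with $y=x_k$, gives
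\[
\E f(x_{k+m})\le\E P_tf(x_k)+\beta\,\E\sqrt{P_tf^2(x_k)}\le\tfrac14\chi_k+\beta(1+\chi_k).
\]
Thus $\chi_{k+m}\le\chi_k/2+\beta$. In (a), the same computation over a shorter first block gives $\chi_k\le\beta$ for $k<m$. Hence $\chi_k\le2\beta$ for all $k$.

In (b), put $\tau=k\eta$. Since $R\ge\sqrt v$ by \eqref{eq:vlip}, the hypothesis ensures $\tau\ge2t$. Let $J=\lfloor\tau/(2t)\rfloor\ge\tau/(4t)$, $k_0=k-Jm$, and $s=k_0\eta\in[\tau/2,\tau]$. By \eqref{eq:H} with $p=2$,
\[
(\E|f(x_{k_0})|)^2\exp\bigl(-\norm{x_0-y}^2/s-\delta^2s\bigr)\le P_sf^2(y).
\]
Integrating in $\nu(dy)$ and using Jensen's inequality gives $\chi_{k_0}\le\exp(R^2/\tau+\delta^2\tau/2)$. Therefore
\[
\chi_k\le\exp\Bigl(\frac{R^2}\tau+\frac{c_0^2\tau}{2v}-\frac{\tau\log2}{4C_1v}\Bigr)+2\beta\le e^{-c\tau/v}+2\beta,
\]
provided that $c_0$ is small and $\tau\ge CR\sqrt v$ with $C$ large. By \eqref{eq:elem}, $\delta v\le\Lambda(2\delta)/\delta$. Both claims now follow from Fact~\ref{fact:fi}(d) and $C_P(\nu)\le Cv$.

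{\it Case 2: $\delta\sqrt v>c_0$.} We may assume that $\ell:=\Lambda(2\delta)$ is finite. By \eqref{eq:elem} and the monotonicity of $\Lambda(\lambda)/\lambda$, we have $\ell\ge\eta\delta^2$ and $\ell\ge c\delta\sqrt v\ge cc_0$. Put $\theta=\delta/2$. These bounds allow us to choose $t=m\eta$ so that $Q:=\delta^2t$ satisfies
\begin{equation}\label{eq:Q}
8\le Q\le C\ell,\qquad\tfrac14(\ell+\log2)+\theta\sqrt v\le Q/8 .
\end{equation}
For $\psi\in\K$, the closed set $E=\{P_te^{2\delta\psi}\le2e^\ell\}$ has $\nu(E)\ge1/2$. Since $\log P_te^{2\delta\psi}$ is $2\delta$-Lipschitz,
\[
(P_te^{4\theta\psi}(y))^{1/4}\le(2e^\ell)^{1/4}e^{\theta d_E(y)}\qquad\text{for all }y.
\]
Given $x_k$, choose $y$ with $\norm{x_k-y}\le2\delta t$ and $d_E(y)=(d_E(x_k)-2\delta t)_+$. In \eqref{eq:H} with $p=4$, the exponent is then $a^2/6\le3Q/4$, whereas $2\theta\delta t=Q$. Hence
\[
\E[e^{\theta\psi(x_{k+m})}|\F_k]\le(2e^\ell)^{1/4}e^{3Q/4}\bigl(1+e^{\theta d_E(x_k)-Q}\bigr).
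\]
Write $M_k=M_\theta(\Law(x_k))$. Taking expectations and using \eqref{eq:dist} and \eqref{eq:Q}, we get
\begin{equation}\label{eq:rec}
M_{k+m}\le e^Q+e^{-Q/8}M_k .
\end{equation}

For $k<m$, the iterate is within $\delta t$ of the exact chain. In (a), this gives $M_k\le e^{Q/2+\ell}\le e^Q$. In (b), we have $P_{k\eta}\psi\in\K$, so $P_{k\eta}\psi(x_0)\le R$, and Fact~\ref{fact:fi}(a) gives $M_k\le e^{\theta R+Q}$. Setting $R=0$ in (a), iteration of \eqref{eq:rec} yields, for all $k$,
\[
M_k\le\exp\bigl(\theta R+9Q/8-\delta^2k\eta/8\bigr)+2e^Q .
\]
If $k\eta\ge4R\sqrt v/c_0$, then $k\eta\ge4R/\delta$, and so $M_k\le e^{2Q}$. Also $M_\theta(\nu)\le e^\ell\le e^{2Q}$. Lemma~\ref{lem:match} gives $\W(\Law(x_k),\nu)\le C\ell/\delta$.
\end{proof}

The same function $\Lambda$ bounds the floor from below. We steer the chain toward an exponential tilt of $\nu$ by a Doob transform, that is, by F\"ollmer's drift \cite{Follmer}, which is bounded for log-Lipschitz tilts; cf.\ \cite{KMP}. This drift depends on the noise of the current step, so it must be delayed by one step to become an admissible error.

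\begin{theorem}[\textbf{Lower bound for every potential}]\label{thm:lower}
For every $\delta>0$, we have $\Delta(\delta)\ge\Lambda(\delta/2)/\delta$.
\end{theorem}
\begin{proof}
Put $\lambda=\delta/2$, and let $H_s$ be convolution with $\mathcal N(0,2sI_n)$. Suppose that $\log f$ is bounded and $\lambda$-Lipschitz. The Doob transform of Brownian motion,
\[
dX_s=2\nabla\log H_{\eta-s}f(X_s)\,ds+\sqrt2\,d\mathcal B_s,\qquad X_0=Ty,
\]
has the law $f(y')P(y,dy')/Pf(y)$ at time $\eta$. Each $\log H_sf$ is $\lambda$-Lipschitz, so the drift is bounded by $\delta$. Thus $X_\eta=Ty+\sqrt2\mathcal B_\eta+w$ with $\norm w\le\eta\delta$.

Fix a bounded $\psi\in\K$, and perform $N$ such steps with $f=P^{N-1}e^{\lambda\psi},\dots,Pe^{\lambda\psi},e^{\lambda\psi}$ in turn. The normalizing factors telescope, so from $y$ the endpoint has the law $e^{\lambda\psi}P^N(y,\cdot)/P^Ne^{\lambda\psi}(y)$. For any initial law, Proposition~\ref{prop:stab} and dominated convergence show that the mean of $\psi$ at the endpoint tends, as $N\to\infty$, to
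\[
\frac{\nu(\psi e^{\lambda\psi})}{\nu(e^{\lambda\psi})}\ge\frac1\lambda\log\nu(e^{\lambda\psi}).
\]
The inequality is convexity of the log-Laplace transform. Concatenating sufficiently long blocks, starting from a deterministic $y_0$, produces a process
\[
y_{k+1}=Ty_k+\sqrt{2\eta}\,\Z_k+w_k,\qquad\norm{w_k}\le\eta\delta,\qquad\limsup_k\E\psi(y_k)\ge\frac1\lambda\log\nu(e^{\lambda\psi}).
\]
It is adapted to the Brownian filtration at the times $k\eta$.

Set $x_0=y_0$ and $x_{k+1}=Ty_k+\sqrt{2\eta}\,\Z_k$. Then $\norm{x_k-y_k}\le\eta\delta$. Hence $e_k=(Tx_k-Ty_k)/\eta$ is $\F_k$-measurable and has norm at most $\delta$, so $\{x_k\}$ is a $\delta$-chain. Bounded functions suffice in the definition of $\Lambda$, by truncation and Fatou's lemma. Therefore
\[
\Delta(\delta)+\eta\delta\ge2\Lambda(\delta/2)/\delta .
\]

It remains to show that $\Delta(\delta)\ge\eta\delta$. Fix a unit vector $u$, and take $e_k=-\delta u$ at times $k_1<k_2<\cdots$ and $e_k=0$ otherwise. If the gaps grow fast enough, $\Law(x_{k_i})$ converges weakly to $\nu$. Then $\Law(x_{k_i+1})$ converges weakly to the translate of $\nu$ by $\eta\delta u$. Lower semicontinuity of $\W$ completes the proof.
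\end{proof}

Combining these results gives our main theorem. Recall that $B_\eta=\W(\nu,\pi_\gamma)$.

\begin{theorem}[\textbf{Optimal inexact Wasserstein convergence}]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\delta>0$. Let $\{x_k\}$ be a $\delta$-chain and let $R=\W(\Law(x_0),\nu)$.
\begin{enumerate}
\item For every $k\ge0$,
\[
\W(\Law(x_k),\pi_\gamma)\le(1-\eta m_\gamma)^kR+B_\eta+C\,\frac{\Lambda(2\delta)}\delta .
\]
\item If $x_0$ is deterministic and $k\eta\ge CR\sqrt v$, then, even when $\sigma=0$,
\[
\W(\Law(x_k),\pi_\gamma)\le C\sqrt v\,e^{-ck\eta/v}+B_\eta+C\,\frac{\Lambda(2\delta)}\delta .
\]
\item The supremum of $\limsup_k\W(\Law(x_k),\pi_\gamma)$ over $\delta$-chains with deterministic start is at least
\[
\frac13\Bigl(B_\eta+\frac{\Lambda(\delta/2)}\delta\Bigr).
\]
It is finite if and only if $\delta<\delta_\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
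For (a), use an independent random variable, added to $\F_0$, to couple $x_0$ optimally with $x_0'\sim\nu$. Define $x'_{k+1}=Tx'_k-\eta e_k+\sqrt{2\eta}\,\Z_k$ with the same errors and noise. This is a $\delta$-chain, and $\norm{x_k-x'_k}\le(1-\eta m_\gamma)^k\norm{x_0-x'_0}$. Theorem~\ref{thm:upper}(a) and the triangle inequality give (a). Part (b) follows from Theorem~\ref{thm:upper}(b).

The exact chain is a $\delta$-chain, so the supremum in (c) is at least $B_\eta$. It also lies between $\Delta(\delta)-B_\eta$ and $\Delta(\delta)+B_\eta$. Since $\max\{B_\eta,\Delta(\delta)-B_\eta\}\ge(B_\eta+\Delta(\delta))/3$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:stab} give (c).
\end{proof}

\begin{remark}[\textbf{The strongly convex case}]
Every $B_{\rm disc}(\eta)$ admissible in \eqref{eq:source} is at least $B_\eta$. If $\sigma>0$, then $P^k(x,\cdot)$ is a Gaussian image with squared Lipschitz constant at most $2\eta\sum_{j\ge0}(1-\eta m_\gamma)^{2j}\le2/m_\gamma$. Applying Fact~\ref{fact:fi}(a) and letting $k\to\infty$ gives $\Lambda(\lambda)\le\lambda^2/m_\gamma$. Hence our floor never exceeds that of \eqref{eq:source} by more than a universal factor.
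\end{remark}

\begin{remark}[\textbf{The residual rule}]\label{rem:res}
The lower bound in Theorem~\ref{thm:main}(c) persists, up to an additive $\gamma\delta$, for solvers satisfying \eqref{eq:res} with $\varepsilon=\delta$. Given a $\delta$-chain $\{y_k\}$ with errors $e_k$, run iPULA from $x_0=y_0$ with the same noise and $p_k=\prox(y_k)$. Then $y_{k+1}-x_{k+1}=(1-\eta/\gamma)(y_k-x_k)-\eta e_k$, so $\norm{y_k-x_k}\le\gamma\delta$. The subgradient $u_k=g(y_k)$ has residual $\zeta_k=(y_k-x_k)/\gamma$.
\end{remark}

\section{Explicit bounds and a residual-corrected algorithm}
Theorem~\ref{thm:upper} allows history-dependent errors. It therefore controls any process that a $\delta$-chain can track.

\begin{lemma}[\textbf{Tracking}]\label{lem:track}
Let $X_{k+1}=X_k-\eta g(X_k+w_k)+\sqrt{2\eta}\,\Z_k-N_k$, where $X_k$ and $w_k$ are $\F_k$-measurable. For every $\delta>0$ and $z_0\in\R^n$, there is a $\delta$-chain $\{z_k\}$ with $X_{k+1}-z_{k+1}=A_k-N_k$, where $A_k$ is $\F_k$-measurable and
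\[
\norm{A_k}^2\le(D_k-\eta\delta)_+^2+\tfrac\eta\gamma\norm{w_k}^2,\qquad D_k:=\norm{X_k-z_k}.
\]
\end{lemma}
\begin{proof}
Obtain $z_k'$ by moving $z_k$ toward $X_k$ by the distance $\min\{D_k,\eta\delta\}$, and set $z_{k+1}=Tz_k'+\sqrt{2\eta}\,\Z_k$. This is a $\delta$-chain because $T$ is nonexpansive. Put $d=X_k-z_k'$ and $h=g(X_k+w_k)-g(z_k')$, so that $A_k=d-\eta h$. Adding two copies of \eqref{eq:interp} gives $\inner{d+w_k}h\ge\gamma\norm h^2$. Since $\eta\le\gamma$,
\[
\norm{A_k}^2\le\norm d^2+2\eta\inner{w_k}h-\eta\gamma\norm h^2\le\norm d^2+\tfrac\eta\gamma\norm{w_k}^2.\qedhere
\]
\end{proof}

We first track the Langevin diffusion, in order to express $v$ and $B_\eta$ through $C_\gamma:=C_P(\pi_\gamma)$. The splitting of the local error into a martingale increment and a telescoping term is due to Pedrotti and Whalley \cite{PW}. Here it is needed in $L^4$, and tracking replaces their contraction step.

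\begin{proposition}[\textbf{Exact-chain estimate}]\label{prop:bias}
If $b:=\sqrt n\,\eta/\gamma\le c$, then $v\asymp C_\gamma$ and $B_\eta\le Cb\sqrt{C_\gamma}$.
\end{proposition}
\begin{proof}
Let $dY_t=-g(Y_t)dt+\sqrt2\,d\mathcal B_t$ with $Y_0\sim\pi_\gamma$, and let $S_t$ be its symmetric semigroup. Let $\F_k$ be its history up to time $k\eta$, and $\Z_k=(\mathcal B_{(k+1)\eta}-\mathcal B_{k\eta})/\sqrt\eta$. We write $\norm\cdot_p$ for $L^p$ norms, taken under $\pi_\gamma$ for functions.

{\it Step 1: the corrector.} Integration by parts gives $\norm g_2^2=\pi_\gamma(\operatorname{div}g)\le n/\gamma$ and $\norm g_4^4=\pi_\gamma(\operatorname{div}(\norm g^2g))\le n(n+2)/\gamma^2$. Using the differential equation for $t\le\gamma$, and the triangle inequality for $t>\gamma$, we get
\begin{equation}\label{eq:inc}
\norm{g-S_tg}_4\le\norm{g(Y_t)-g(Y_0)}_4\le C\sqrt{nt}/\gamma .
\end{equation}
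By Fact~\ref{fact:fi}(e), $\mathcal A^2S_tg=\sum_{i\ge0}\mathcal A^2S_{2^it}(g-S_{2^it}g)$, and this has $L^4$ norm at most $C\sqrt n\,t^{-3/2}/\gamma$. Consider the trapezoidal errors
\[
\tau_k=\int_{k\eta}^{(k+1)\eta}g(Y_t)\,dt-\frac\eta2\bigl(g(Y_{k\eta})+g(Y_{(k+1)\eta})\bigr),\qquad r=\int_0^\eta S_tg\,dt-\frac\eta2(g+S_\eta g).
\]
Put $s=b\sqrt\eta$. Then $\E[\tau_k|\F_k]=r(Y_{k\eta})$, and \eqref{eq:inc} gives $\norm r_4\le\norm{\tau_k}_4\le Cs$. For $j\ge1$, the error bound for the trapezoidal rule gives
\[
\norm{S_{j\eta}r}_4\le\eta^3\sup_{t\ge j\eta}\norm{\mathcal A^2S_tg}_4\le Csj^{-3/2}.
\]
Thus $\phi=\sum_{j\ge0}S_{j\eta}r$ satisfies $\norm\phi_4\le Cs$ and $\phi-S_\eta\phi=r$. Define
\[
N_k=\tau_k+\phi(Y_{(k+1)\eta})-\phi(Y_{k\eta}),\qquad w_k=\phi(Y_{k\eta})-\tfrac\eta2g(Y_{k\eta}),\qquad X_k=Y_{k\eta}-w_k .
\]
These obey the recursion of Lemma~\ref{lem:track}, with $\E[N_k|\F_k]=0$, $\norm{N_k}_4\le Cs$, and $\norm{w_k}_4\le Cb\sqrt\gamma$.

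{\it Step 2: tracking.} Apply that lemma with $z_0=0$ and $\delta=b/(22\sqrt v)$. Put $a=\eta\delta$ and $\xi_k=\sqrt{\eta/\gamma}\,\norm{w_k}+\norm{N_k}$, so that $\norm{\xi_k}_4\le Cs$. Taylor's formula gives
\begin{align*}
D_{k+1}^3&\le\norm{A_k}^3-3\norm{A_k}\inner{A_k}{N_k}+C\bigl(\norm{A_k}\norm{N_k}^2+\norm{N_k}^3\bigr),\\
\norm{A_k}^3&\le(D_k-a)_+^3+C(D_k\xi_k^2+\xi_k^3).
\end{align*}
Also $\norm{A_k}\le D_k+\xi_k$ and $(D_k-a)_+^3\le D_k^3-aD_k^2+a^3$. The inner-product term has mean zero. By the Cauchy--Schwarz and Young inequalities,
\[
\E D_{k+1}^3-\E D_k^3\le-a\norm{D_k}_2^2+a^3+C(s^2\norm{D_k}_2+s^3)\le-\tfrac a2\norm{D_k}_2^2+C(a^3+s^4/a).
\]
Summing over $k$ yields $\liminf_k\norm{D_k}_2\le C(a+s^2/a)\le Cb\sqrt v$.

{\it Step 3: conclusion.} Since $2\delta\le\theta_0$, Theorem~\ref{thm:upper} and Lemma~\ref{lem:gap}(a) give $\Delta(\delta)\le Cb\sqrt v$. From $B_\eta\le\norm{w_k}_2+\norm{D_k}_2+\W(\Law(z_k),\nu)$ we obtain $B_\eta\le Cb(\sqrt\gamma+\sqrt v)$. Under $\pi_\gamma$, integration by parts shows that the first coordinate has covariance $1$ with $g_1$, while $\pi_\gamma(g_1^2)\le1/\gamma$. Hence $\gamma\le v(\pi_\gamma)$. By \eqref{eq:vlip},
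\[
\bigl|\sqrt v-\sqrt{v(\pi_\gamma)}\bigr|\le B_\eta\le Cb\bigl(\sqrt{v(\pi_\gamma)}+\sqrt v\bigr).
\]
For small $b$ this forces $v\asymp v(\pi_\gamma)$, and Fact~\ref{fact:fi}(c) completes the proof.
\end{proof}

\begin{corollary}[\textbf{Explicit convergence bound}]\label{cor:explicit}
Let $\eta\le c\gamma/\sqrt n$ and $0<\delta\le c/\sqrt{C_\gamma}$. Every $\delta$-chain with deterministic start satisfies
\[
\W(\Law(x_k),\pi_\gamma)\le C\Bigl(\sqrt{C_\gamma}\,e^{-ck\eta/C_\gamma}+\sqrt{nC_\gamma}\,\frac\eta\gamma+C_\gamma\delta\Bigr)
\]
once $k\eta\ge C\sqrt{C_\gamma}\,\W(\Law(x_0),\pi_\gamma)$. Some such chain has $\limsup_k\W(\Law(x_k),\pi_\gamma)\ge cC_\gamma\delta$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:bias}, Fact~\ref{fact:fi}(c), and \eqref{eq:vlip}, we have $B_\eta\le\sqrt{v(\pi_\gamma)}\le\W(\Law(x_0),\pi_\gamma)$. Hence $R\le2\W(\Law(x_0),\pi_\gamma)$. Now insert Proposition~\ref{prop:bias} and Lemma~\ref{lem:gap}(a) into Theorem~\ref{thm:main}(b) and (c).
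\end{proof}

Thus, for small $\epsilon$ and $\eta=c\epsilon\gamma/\sqrt n$, a tolerance of order $\epsilon/\sqrt{C_\gamma}$ is necessary and sufficient to guarantee the accuracy $\epsilon\sqrt{C_\gamma}$. By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}), $C_\gamma$ is comparable to the largest eigenvalue of the covariance of $\pi_\gamma$. None of our proofs uses that result.

The lower bounds concern the update \eqref{eq:chain}, which discards the subgradient $u_k$ found in \eqref{eq:res}. Using it is the idea of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}, and it leads to the following sampler.

\begin{algorithm}[H]
\caption{Residual-corrected iPULA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $x_0\in\R^n$, $0<\eta\le\gamma$, and a tolerance $\varepsilon>0$;
\For{$k=0,1,\dots$}
\State Find $(p_k,u_k)$ satisfying \eqref{eq:res};
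\State Draw a fresh $\Z_k\sim\mathcal N(0,I_n)$ and set $x_{k+1}=x_k-\eta u_k+\sqrt{2\eta}\,\Z_k$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Convergence of the corrected algorithm}]\label{thm:corrected}
Let $R=\W(\Law(x_0),\nu)$. For every $\varepsilon>0$ and $k\eta\ge CR\sqrt v$, Algorithm~\ref{alg} satisfies
\[
\W(\Law(x_k),\pi_\gamma)\le B_\eta+C\sqrt v\,\bigl(e^{-ck\eta/v}+\sqrt\gamma\,\varepsilon+\gamma\varepsilon^2\bigr).
\]
\end{theorem}
\begin{proof}
Since $u_k=g(x_k+\gamma\zeta_k)$, Lemma~\ref{lem:track} applies with $w_k=\gamma\zeta_k$, $N_k=0$, and $z_0=x_0$. It gives $D_{k+1}^2\le(D_k-\eta\delta)_+^2+\eta\gamma\varepsilon^2$. The number $D_*=\eta\delta/2+\gamma\varepsilon^2/(2\delta)$ solves $D_*^2=(D_*-\eta\delta)^2+\eta\gamma\varepsilon^2$, so $D_k\le D_*$ by induction. Choose $\delta=\min\{1,\sqrt\gamma\varepsilon\}/(22\sqrt v)$. By Lemma~\ref{lem:gap}(a) and $\eta\le v$, both $D_*$ and $\Lambda(2\delta)/\delta$ are at most $C\sqrt v(\sqrt\gamma\varepsilon+\gamma\varepsilon^2)$. Theorem~\ref{thm:main}(b), applied to $\{z_k\}$, gives the claim.
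\end{proof}

For small $\varepsilon$, Theorem~\ref{thm:lower} and the construction in Remark~\ref{rem:res} show that iPULA under \eqref{eq:res} has a worst-case floor of at least $(cv-\gamma)\varepsilon$. When $v/\gamma$ is large, the correction therefore gains a factor of order $\sqrt{v/\gamma}$.

\section{An example}\label{sec:example}
Consider the elastic-net potential $\U(x)=\sum_i|x_i|+\frac\sigma2\norm x^2$, with $0\le\sigma\le1$, $\gamma\le1$, and $\eta\le c\gamma$. The coordinates of the exact chain evolve independently, so $\nu=\nu_1^{\otimes n}$. In dimension one, $|x|-\frac12\le\U_\gamma(x)\le|x|+\frac12x^2$. Hence $v(\nu_1)\asymp1$ by Proposition~\ref{prop:bias}. Tensorization of the Poincar\'e inequality and Lemma~\ref{lem:gap} give $v(\nu_1)\le v\le C_P(\nu_1)\le C$. By Theorems~\ref{thm:upper} and~\ref{thm:lower},
\[
\Delta(\delta)\asymp\delta\qquad\text{for }\delta\le c,\text{ uniformly in $n$ and $\sigma$}.
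\]
The floors in \eqref{eq:source} and \eqref{eq:known} are of order at least $\delta/\sigma$, and they give no information at $\sigma=0$.

Large tolerances behave differently. For $\sigma=0$, we have $\delta_\star=1$, so the floor is infinite exactly when $\delta\ge1$. For $\sigma>0$, take the constant error $e_k=(-\delta,0,\dots,0)$. This chain is a strict $\W$-contraction, and under its limit law $g_1$ has mean $\delta$. Since $|g_1(x)|\le1+\sigma|x_1|$, we get $\Delta(\delta)\ge(\delta-1)/\sigma-C$. Any bound $\Delta(\delta)\le K\delta$ valid for all $\delta$ must therefore have $K\ge1/\sigma$, and it loses this factor at small tolerances.

\section{Discussion}
For each convex potential, the worst-case effect of bounded proximal errors on iPULA is determined by the concentration of the exact invariant law, up to universal constants in the value and in the tolerance. Strong convexity is one way to bound that concentration, and it can be far from sharp.

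Some limitations remain. The constants have not been optimized, and for Gaussian targets the classical bound $\delta/m_\gamma$ has the better constant. The lower bound uses a randomized, history-dependent solver, so a particular solver may do better. Outside the range of Corollary~\ref{cor:explicit}, the floor is expressed through $\nu$ rather than $\pi_\gamma$. Finally, as in \eqref{eq:source}, the target is $\pi_\gamma$, and the smoothing error must be added to reach the original posterior.

\begin{thebibliography}{99}\small
\bibitem{AC} J.~M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
\bibitem{AT} J.~M. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.
\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. {\it Bull. Sci. Math.} 130, 2006.
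\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.
\bibitem{BKL} P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{BSA} J. Bok, W. Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. {\it ICML}, 2024.
\bibitem{DK} A.~S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. {\it Stochastic Process. Appl.} 129, 2019.
\bibitem{DMP} A. Durmus, \'E. Moulines, and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. {\it SIAM J. Imaging Sci.} 11, 2018.
\bibitem{EKS} M.~J. Ehrhardt, L. Kuger, and C.-B. Sch\"onlieb. Proximal Langevin sampling with inexact proximal mapping. arXiv:2306.17737.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In {\it Stochastic Differential Systems}, Springer, 1985.
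\bibitem{GKMA} S. Ghaderi, A. Kabgani, Y. Moreau, and M. Ahookhosh. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306.
\bibitem{GTYZ} A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004.
\bibitem{HZ} J.~H. Huggins and J. Zou. Quantifying the accuracy of approximate diffusions and Markov chains. arXiv:1605.06420.
\bibitem{KMP} K.~A. Khudiakova, J. Maas, and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. {\it Ann. Appl. Probab.} 35, 2025.
\bibitem{LedouxBook} M. Ledoux. {\it The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Ledoux} M. Ledoux. From concentration to isoperimetry: semigroup proofs. {\it Contemp. Math.} 545, 2011.
\bibitem{Lehec} J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.
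\bibitem{MT} S. Meyn and R.~L. Tweedie. {\it Markov Chains and Stochastic Stability}. 2nd ed., Cambridge University Press, 2009.
\bibitem{Milman} E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. {\it Invent. Math.} 177, 2009.
\bibitem{NR} J. Negrea and J.~S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. {\it Adv. Appl. Probab.} 53, 2021.
\bibitem{PW} F. Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{Pereyra} M. Pereyra. Proximal Markov chain Monte Carlo algorithms. {\it Stat. Comput.} 26, 2016.
\bibitem{Peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. {\it ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. {\it Bernoulli} 24, 2018.
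\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. {\it Set-Valued Anal.} 7, 1999.
\bibitem{Stein} E.~M. Stein. {\it Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{XZ} Y. Xin and Z. Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193.
\bibitem{YW} K.~Y. Yang and A. Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512.
\end{thebibliography}
\end{document}
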